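# Calibrated Distillation for Proper Comparative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In comparative learning, an unknown teacher from a source class $S$ labels the data, and the learner competes with the best member of a benchmark class $B$. The mutual VC dimension $d$ of the pair decides whether an improper learner can do so. Distillation, however, requires a proper learner, which outputs a member of $B$. Existing bounds determine neither which pairs admit one nor how many examples it needs. We answer both questions for binary classes, in terms of $d$ and of the white-box problem in which the teacher is known. If that problem needs $M_0(\varepsilon)$ points, then the proper sample complexity is $M_0(\varepsilon)+d/\varepsilon$, up to logarithmic factors, a constant factor in $\varepsilon$, and an additive one in $d$. An unknown teacher therefore costs only the realizable rate, even when $B$ has infinite VC dimension and fits the teacher poorly. Our learner fits any consistent teacher and cancels its bias by reweighting points that it labels correctly.

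## 1 Introduction

Accurate predictors are often too large to deploy, so one distills them into a restricted class. This paper asks how many labeled examples distillation needs when the teacher is known only to lie in a given class.

Hu and Peale (2023) introduced comparative learning and showed that the improper sample complexity lies between $\Omega(d/\varepsilon)$ and $\widetilde O(d/\varepsilon^2)$, where $d\ge2$ is the mutual VC dimension. Ashkezari and Urner (2025) studied the proper version, which models distillation, and proved upper and lower bounds for it. To our knowledge, it has remained open which pairs are properly learnable and at what cost.

A proper learner faces two unknowns, the teacher and the distribution of the points. We show that their costs add. Our contributions are:

1. **A reduction**, calibrated distillation, that turns any learner for a known teacher into a proper learner for an unknown one. It needs no uniform convergence over $S$ or $B$ (Sec. 3).
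2. **Matching bounds for every pair.** A pair is properly learnable if and only if $d<\infty$ and it is learnable with the teacher known. The sample complexity is essentially $M_0(\varepsilon)+d/\varepsilon$ (Sec. 4).
3. **The possible rates.** On countable domains, we identify exactly the pairs with sample complexity $\widetilde O(1/\varepsilon)$. All other pairs need $\Omega(1/\varepsilon^2)$ examples, and learnable pairs can be arbitrarily slow (Sec. 5).

Section 2 fixes the model, and Appendix A contains all proofs.

### 1.1 Related Work

**Comparative learning.** Table 1 lists the closest results. When $S$ contains all functions, the problem is agnostic learning with deterministic labels (Ben-David and Urner, 2014; see also Bousquet and Zhivotovskiy, 2021; Ben-David et al., 2026). In that case $d=\mathrm{VC}(B)$, so empirical risk minimization (ERM) learns whenever $d$ is finite. For general pairs ERM can fail. Hu and Peale (2023) instead learn a partial concept class (Alon et al., 2021), which gives an improper output.

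**Table 1.** Results on learning with two classes. Our bounds are stated in terms of $d$ and $M_0$.

| Work | Proper | Teacher unknown | Matching bounds for general pairs |
|---|:-:|:-:|:-:|
| Hu and Peale (2023) | × | ✓ | × |
| Boix-Adserà (2024) | ✓ | × | × |
| Ashkezari and Urner (2025) | ✓ | ✓ | × |
| This paper | ✓ | ✓ | ✓ |

**Known teachers.** Boix-Adserà (2024) studies distillation with full access to the teacher. This problem contains the estimating-the-maximum problem, whose learnability can be independent of ZFC (Ben-David et al., 2019). Asilis et al. (2025) show that proper multiclass learnability is undecidable for the same reason.

**Bias correction and calibration.** We estimate the bias of pseudo-labels by the correction of prediction-powered inference (Angelopoulos et al., 2023), also used in self-training by Zhu et al. (2023). Calibration weights go back to Deville and Särndal (1992), and Hirshberg and Wager (2021) minimize the worst imbalance over a function class. Jung and Yang (2026) pair a prediction-powered loss with weights that balance the functions entering that loss. We use the same pairing to obtain a corrected distribution that is still labeled by a member of $S$.

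## 2 Background and Setting

Let $\mathcal X$ be a set and let $S,B\subseteq\{\pm1\}^{\mathcal X}$ be nonempty. A teacher $s\in S$ labels points drawn from a distribution $D$. The excess risk of $b\in B$ is
$$\mathcal E_{D,s}(b)\triangleq D(b\ne s)-\inf_{b'\in B}D(b'\ne s).$$
The mutual VC dimension $d$ is the supremum of the sizes of finite sets shattered by both $S$ and $B$. The letter $C$ denotes absolute constants that may change between occurrences. Table 2 gives the remaining notation.

**Assumption 1 (Discreteness).** Every distribution $D$ has countable support, and on each input a learner randomizes among finitely many outputs.

This avoids questions of measurability and places no restriction on $\mathcal X$, $S$, or $B$.

**Definition 1 (Proper and white-box learning).** A *proper learner* receives $n$ i.i.d. examples $(x_i,s(x_i))$. A *white-box learner* receives the function $s$ and $n$ i.i.d. points. Both output a member of $B$. Their minimax risks $R(n)$ and $W(n)$ are the infima, over learners of each kind, of $\sup_{D,\,s\in S}\mathbb E\,\mathcal E_{D,s}(\widehat b)$. Their sample complexities are
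$$M(\varepsilon)\triangleq\inf\{n\ge1:R(n)\le\varepsilon\},\qquad M_0(\varepsilon)\triangleq\inf\{n\ge1:W(n)\le\varepsilon\}.$$

Both risks are nonincreasing. Since the excess risk lies in $[0,1]$, the condition $R(n)\to0$ is equivalent to proper PAC learnability.

**Table 2.** Notation. The $\sigma_i$ are independent uniform signs.

| Symbol | Meaning |
|---|---|
| $h\mu$; $\mu[h]$ | signed measure with density $h$; integral of $h$ |
| $F\triangleq\mathrm{conv}\{(b-b')/2:b,b'\in B\}$ | benchmark contrasts |
| $\Vert\mu\Vert_B\triangleq\sup_{f\in F}\mu[f]$ | imbalance seminorm |
| $\mathrm{Rad}(u)\triangleq\mathbb E\max_{b\in B}\sum_i\sigma_ib(u_i)$ | Rademacher average of a finite sequence or set |
| $u\cap E$ | subsequence of $u$ that lies in $E$ |
| $\phi(k)$ | largest $\mathrm{Rad}(T)$ over $S$-shattered $T$ of size at most $k$ |
| $E_g\triangleq\{x:g(x)\ne s(x)\}$ | error set of $g\in S$ |

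The average $\mathrm{Rad}$ is nonnegative, monotone, and subadditive, and it equals $\mathbb E\sup_{f\in F}\sum_i\sigma_if(u_i)$. Since $\mathcal E_{D,s}(b)=\sup_{b'}(sD)[(b'-b)/2]$, every distribution $\widetilde D$, teacher $g$, and constant $Z>0$ satisfy
$$\mathcal E_{D,s}(b)\le Z\,\mathcal E_{\widetilde D,g}(b)+\|sD-Zg\widetilde D\|_B\qquad\text{for all }b\in B.\tag{1}$$

**Lemma 1 (Two lower bounds).** For every $n\ge1$, $R(n)\ge W(n)$ and $R(n)\ge\min\{\frac14,\frac{d-1}{8n}\}$.

The next two sections show that these are essentially the only obstacles.

## 3 Reduction to a Known Teacher

In this section, we build a teacher $g\in S$ and a distribution $\widetilde D$ that make the last term of Eq. (1) small.

### 3.1 Correction, Calibration, and Algorithm

Let $g\in S$ be consistent with a first sample $(x_i,y_i)_{i\le n}$. Pseudo-labeling by $g$ has bias
$$sD-gD=2\cdot\mathbf 1_{E_g}\,sD.$$
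This bias need not shrink with $n$, because $\mathrm{VC}(S)$ may be infinite. A second sample $(x'_i,y'_i)_{i\le n}$ estimates it by
$$\widehat\rho\triangleq\frac1n\sum_{i=1}^n\{y'_i-g(x'_i)\}\,\delta_{x'_i}.\tag{2}$$
However, $\widehat\rho$ is supported on points where $g$ is wrong. The signs of $gD+\widehat\rho$ need not agree with any member of $S$, so a white-box learner has no guarantee on it. We therefore move the correction to the first sample, where $g$ is right.

**Definition 2 (Calibrated surrogate).** For $a\in[0,16]^n$, let $\nu_a\triangleq\frac1n\sum_ia_iy_i\delta_{x_i}$. Choose $\widehat a\in[0,16]^n$ to minimize $\|\nu_a-\widehat\rho\|_B$, and set
$$Z\triangleq1+\frac1n\sum_i\widehat a_i,\qquad \widetilde D\triangleq\frac1Z\Big(D+\frac1n\sum_i\widehat a_i\delta_{x_i}\Big).$$

**Algorithm 1 (Calibrated distillation).** The inputs are two labeled samples of size $n$, another $N$ unlabeled points, and a white-box learner.

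1. Pick any $g\in S$ consistent with the first sample, using that sample alone.
2. Form $\widehat\rho$ by Eq. (2), and $\widehat a$ and $Z$ by Def. 2.
3. Independently for each unlabeled point, keep it with probability $1/Z$, or replace it by $x_i$ with probability $\widehat a_i/(nZ)$.
4. Run the white-box learner on $g$ and the resulting $N$ points.

Step 3 produces i.i.d. draws from $\widetilde D$ without knowing $D$.

### 3.2 Errors of a Consistent Teacher

Calibration succeeds if $\widehat\rho$ is accurate and some admissible weights reproduce the bias. The next result gives both.

**Proposition 1 (Error sets).** Let $x=(x_1,\dots,x_n)$ and $u=(u_1,\dots,u_n)$ be independent samples from $D$. Let $P_n$ be the empirical distribution of $x$, and let $V$ be the set of $g\in S$ that agree with $s$ on $x$. There is an absolute constant $C_0$ such that, with $\Lambda_n\triangleq C_0\,\phi(2n)\ln^3(2n+1)$:

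(i) (Complexity.) $\displaystyle\mathbb E_x\sup_{g\in V}\mathbb E_u\,\mathrm{Rad}(u\cap E_g)\le\Lambda_n$.

(ii) (Domination.) $\displaystyle\mathbb E_x\sup_{g\in V,\,f\in F}\big\{D[\mathbf 1_{E_g}(sf)_+]-8P_n[(sf)_+]\big\}\le\Lambda_n/n$.

Item (i) says that $B$ is simple where a consistent teacher errs. Item (ii) says that a contrast that gains on the error set also gains on the sample, although the two are disjoint. By duality, this yields the weights.

**Theorem 1 (Calibration guarantee).** Algorithm 1 satisfies $Z\le17$ and $\mathbb E\|sD-Zg\widetilde D\|_B\le10\Lambda_n/n$. Hence, for all $n,N\ge1$,
$$R(2n+N)\le17\,W(N)+10\Lambda_n/n.\tag{3}$$

## 4 Sample Complexity

The quantity $\phi(k)$ can be as large as $\sqrt{dk}$, so Eq. (3) alone gives an overhead of $\widetilde O(d/\varepsilon^2)$ examples. In this section, we show that $\phi$ is large only when the white-box problem is already hard.

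### 4.1 Bounding the Calibration Error

Above the level of the logarithm of the class size, Rademacher averages scale as the square root of the number of points.

**Lemma 2 (Square-root law).** Let $|T|=t\ge1$, and let $B'\subseteq\{\pm1\}^T$ be nonempty with $\ln|B'|\le h$. Let $r(m)$ be the mean Rademacher average of $B'$ on a uniformly random $m$-subset of $T$. For $0\le m\le t$,
$$\tfrac14\sqrt{m/t}\;r(t)-h\le r(m)\le3\sqrt{m/t}\;r(t)+2h.$$

Suppose that the labels on $T$ are random and known, but only a hidden fraction $q$ of its points carries mass. The best hypothesis gains about $\sqrt q\,r(t)$, whereas a learner that cannot locate the mass gains about $q\,r(t)$. This gap gives the following bound.

**Proposition 2 (White-box risk controls $\phi$).** If $d<\infty$, then for all $k\ge N\ge1$,
$$\phi(k)\le C\sqrt{k/N}\,\{N\,W(N)+d\ln(k+1)\}.$$

### 4.2 Matching Bounds

**Theorem 2 (Proper sample complexity).** For every pair $(S,B)$ and every $\varepsilon\in(0,\frac14)$, let $K\triangleq M_0(\varepsilon/18)+d/\varepsilon$. Then
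$$\max\Big\{M_0(\varepsilon),\ \frac{d-1}{8\varepsilon}\Big\}\ \le\ M(\varepsilon)\ \le\ C\,K\ln^8(2K).$$

**Corollary 2.1 (Proper learnability).** The pair $(S,B)$ is properly learnable if and only if $d<\infty$ and $W(N)\to0$.

Thus, up to logarithmic factors, any cost beyond $d/\varepsilon$ remains when the teacher is revealed. The factor $18$ changes $M_0$ only by a constant when $M_0$ is of the order of a power of $1/\varepsilon$. When $M_0$ grows faster, the next result removes this factor at a polynomial additive cost.

**Theorem 3 (Leading constant one).** If $d<\infty$, then for all $\varepsilon>0$ and $\eta\in(0,\frac12]$,
$$M(\varepsilon+\eta)\le M_0(\varepsilon)+C\,\frac{d+1}{\eta^6}\ln^7\frac{d+1}{\eta}.$$

**Remark 1 (Why $M_0$ appears).** If $S$ is a singleton, then $d=0$ and $M=M_0$. Take $\mathcal X=[0,1]$, $s\equiv1$, and let $B$ contain the functions that equal $1$ on finitely many points. For finitely supported distributions, Ben-David et al. (2019) show that learnability of this problem is independent of ZFC, and that this rules out a characterization by a dimension of finite character. Hence one should not expect a VC-type formula for $M_0$. Thm. 2 shows that the rest of the problem does have one.

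## 5 Rates

Thm. 2 transfers every white-box bound to proper learning. For example, call $B_s\subseteq B$ *dominating for $s$* if each $b\in B$ has some $b'\in B_s$ with $\{b=s\}\subseteq\{b'=s\}$ (cf. the Pareto frontier of Boix-Adserà, 2024). Suppose every teacher has a dominating subclass of VC dimension at most $v$. ERM over $B_s$ then gives $W(N)\le C\sqrt{v/N}$, and so
$$M(\varepsilon)=\widetilde O\big(1+v/\varepsilon^2+d/\varepsilon\big).$$
When $v\ll d$, this improves even the improper bound $\widetilde O(d/\varepsilon^2)$.

We next determine when the quadratic term is absent.

**Definition 3 (Mergeable pair).** A point $x$ is *attainable* for $s$ if $b(x)=s(x)$ for some $b\in B$. The pair $(S,B)$ is *mergeable* if, for every $s\in S$ and every finite set of points attainable for $s$, a single $b\in B$ agrees with $s$ on the whole set.

**Theorem 4 (Linear, quadratic, and slower rates).**

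(i) If $\mathcal X$ is countable, $d<\infty$, and the pair is mergeable, then $M(\varepsilon)=\widetilde O((d+1)/\varepsilon)$.

(ii) If the pair is not mergeable, then $M(\varepsilon)\ge c/\varepsilon^2$ for some $c>0$ that depends on the pair.

(iii) For every nonincreasing $\psi:(0,1)\to\mathbb N$, some pair on a countable domain has $d=0$ and $\psi(\varepsilon)\le M(\varepsilon)<\infty$ for all $\varepsilon\in(0,\frac14)$.

On countable domains, therefore, no exponent strictly between $1$ and $2$ occurs, and there is no slowest learnable rate.

## 6 Conclusion

Calibration lets any consistent teacher stand in for the true one (Thm. 1), and the error of this substitution is controlled by the white-box risk and the mutual VC dimension (Prop. 2). These results determine proper learnability and sample complexity in terms of $M_0$ and $d$ (Thms. 2 and 3), and they identify the pairs with linear rates on countable domains (Thm. 4). The results concern total binary classes and do not address running time. We have not optimized the logarithmic factors.

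## A Proofs

### A.1 Two Auxiliary Lemmas

Let $\mathcal P$ be a family of pairs $(I,J)$ with $I\subseteq J\subseteq[2n]$. It *shatters* $T\subseteq[2n]$ if, for every $T'\subseteq T$, some pair has $T'\subseteq I$ and $(T\setminus T')\cap J=\emptyset$. Let $H$ contain one independent uniform element of each set $\{i,n+i\}$, $i\le n$, and let $H'\triangleq[2n]\setminus H$.

**Lemma 3 (Sandwich bound).** If $\mathcal P$ is nonempty and shatters no set of size greater than $t$, then
$$\mathbb E\max_{(I,J)\in\mathcal P}\big\{|I\cap H'|-2|J\cap H|\big\}\le5t\ln^2(2n+1).$$

*Proof.* We first recall the disambiguation argument of Alon et al. (2021). For $\mathcal Q\subseteq\mathcal P$, let $\mathrm{sh}(\mathcal Q)$ count the sets that $\mathcal Q$ shatters. Let $\mathcal Q_{i,1}$ contain its pairs with $i\in I$, and $\mathcal Q_{i,0}$ its pairs with $i\notin J$. A set shattered by either subfamily omits $i$. If both shatter it, then $\mathcal Q$ also shatters its union with $\{i\}$. Hence
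$$\mathrm{sh}(\mathcal Q)\ge\mathrm{sh}(\mathcal Q_{i,0})+\mathrm{sh}(\mathcal Q_{i,1}).$$

Given $(I,J)$, start from $\mathcal Q=\mathcal P$ and scan $i=1,\dots,2n$. Let $v\in\{0,1\}$ maximize $\mathrm{sh}(\mathcal Q_{i,v})$, with ties broken toward $0$. If $(I,J)\in\mathcal Q_{i,1-v}$, record $i$, output $1-v$, and replace $\mathcal Q$ by $\mathcal Q_{i,1-v}$. Otherwise output $v$.

The outputs form the indicator of a set $G$ with $I\subseteq G\subseteq J$, and the recorded indices determine $G$. Each record at least halves $\mathrm{sh}(\mathcal Q)$, which starts at most $(2n+1)^t$ and stays at least $1$. There are thus at most $t\log_2(2n+1)$ records. The sets $G$ therefore form a family $\mathcal G$ with $\ln|\mathcal G|\le t\ln^2(2n+1)/\ln2$.

For fixed $G$, let $X_G\triangleq|G\cap H'|-2|G\cap H|$. Each set $\{i,n+i\}$ contributes to $\mathbb Ee^{X_G/3}$ a factor of $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2<1$. By Jensen's inequality, $\mathbb E\max_GX_G\le3\ln|\mathcal G|$. The claim follows because $|I\cap H'|-2|J\cap H|\le X_G$. ∎

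**Lemma 4 (Anchors).** Let $z_0\ne z_1$ lie outside a finite set $T$. There are labels $y$ on $\{z_0,z_1\}$, a distribution $D_0$ on these points, and a nonempty $B'\subseteq B$ such that:

(i) $D_0[yb]$ is constant on $B'$ and is smaller by $2$ on $B\setminus B'$;

(ii) the Rademacher average of $B'$ on $T$ is at least $\mathrm{Rad}(T)/3$.

*Proof.* Let $\Pi\triangleq\{(b(z_0),b(z_1)):b\in B\}$. If a coordinate is constant on $\Pi$, put all mass on that point and take $B'=B$. If $\Pi=\{p,-p\}$, take $D_0$ uniform, $y=(p_0,-p_1)$, and $B'=B$.

Otherwise $|\Pi|\ge3$, so $\Pi$ is the vertex set of a path along two or three sides of the square. Each side defines a subclass $\{b:b(z_j)=y_j\}$, which satisfies (i) with $D_0=\delta_{z_j}$. These subclasses cover $B$, and consecutive ones intersect.

If two classes share an element $b^\circ$, the Rademacher average of their union is at most the sum of their averages. Indeed, subtracting $b^\circ$ preserves the averages and makes both maxima nonnegative. Hence one of the subclasses satisfies (ii). ∎

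### A.2 Proofs for Secs. 2 and 3

**Lemma 1.** A white-box learner can label its own sample, so $W(n)\le R(n)$. The second bound is the argument of Ehrenfeucht et al. (1989). Take $k\ge2$ points shattered by both classes, with uniformly random labels. Give $k-1$ of them mass $p=\min\{1/(2n),1/(k-1)\}$ each, and give the rest to the last point. The best risk in $B$ is zero. Each of the first $k-1$ points is unseen with probability at least $1/2$, and is then misclassified with probability $1/2$. Thus $R(n)\ge(k-1)p/4$. Take $k=d$, or let $k\to\infty$ if $d=\infty$. For $d\le1$ the bound is trivial. ∎

**Prop. 1.** Write $\phi=\phi(2n)$ and $\ell=\ln(2n+1)$. In (ii), write $D[\cdot]$ as the expectation of an average over $u$. In both items, moving $\mathbb E_u$ outside the supremum can only increase the left side.

Swapping $x_i$ with $u_i$ preserves the joint law. We may therefore fix points $z_1,\dots,z_{2n}$ and take $x=z_H$ and $u=z_{H'}$. For $g\in S$, let $J_g\triangleq\{i:z_i\in E_g\}$. Then $g\in V$ if and only if $J_g\subseteq H'$.

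Below, $\gamma$ ranges over $\frac12,\frac14,\dots$. Every $w\le1$ satisfies
$$w_+\le\sum_\gamma\gamma\,\mathbf 1\{w>\gamma\},\qquad\sum_\gamma\gamma\,\mathbf 1\{w>\gamma/2\}\le4w_+.\tag{4}$$

For each item we define families $\mathcal P_\gamma$ that do not depend on $H$ and shatter no set larger than $4\phi/\gamma$. Let $\xi_\gamma$ be the maximum in Lemma 3 for $\mathcal P_\gamma$. Then
$$\mathbb E\sum_\gamma\gamma\,\xi_\gamma\le5\ell^2\sum_\gamma\min\{2n\gamma,4\phi\}\le C_0\,\phi\,\ell^3.\tag{5}$$
The last step is trivial if $\phi=0$. Otherwise $B$ takes both values at some $S$-shattered point, so $\phi\ge1$, and the sum is at most $4\phi\lceil\log_2(2n)\rceil+1$.

(i) We use the additive lower bounds of the Rademacher average (cf. Feldman and Vondrák, 2015). For $g\in S$, let $b_\sigma$ maximize $\sum_{i\in J_g}\sigma_ib(z_i)$ over $B$. For $i\in J_g$, set $w^g_i\triangleq\mathbb E[\sigma_ib_\sigma(z_i)]\le1$. Then
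$$\sum_{i\in T}w_i^g\le\mathrm{Rad}(z_T)\quad\text{for all }T\subseteq J_g,$$
with equality at $T=J_g$.

Let $\mathcal P_\gamma$ consist of the pairs $(I_{g,\gamma},J_g)$ for $g\in S$, where $I_{g,\gamma}\triangleq\{i\in J_g:w^g_i>\gamma\}$. If $\mathcal P_\gamma$ shatters $T$, then the points $z_T$ are distinct and shattered by $S$. Moreover, $T\subseteq I_{g,\gamma}$ for some $g$. Hence $\gamma|T|\le\mathrm{Rad}(z_T)\le\phi$.

For $g\in V$ we have $J_g\subseteq H'$, so Eq. (4) gives
$$\mathrm{Rad}(u\cap E_g)=\sum_{i\in J_g}w^g_i\le\sum_\gamma\gamma\,|I_{g,\gamma}|\le\sum_\gamma\gamma\,\xi_\gamma.$$
Eq. (5) now proves (i).

(ii) Write $f_i\triangleq s(z_i)f(z_i)$. Let $\mathcal P_\gamma$ consist, for $g\in S$ and $f\in F$, of the pairs
$$I=J_g\cap\{i:f_i>\gamma\},\qquad J=J_g\cup\{i:f_i>\gamma/2\}.$$
If $\mathcal P_\gamma$ shatters $T$, then $S$ again shatters $z_T$. Also, for each sign vector $\sigma$ on $T$, some $f\in F$ has $\sigma_i(f_i-3\gamma/4)\ge\gamma/4$ for all $i\in T$. Summing over $i$ and averaging over $\sigma$ gives $\gamma|T|/4\le\mathrm{Rad}(z_T)\le\phi$.

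For $g\in V$ we have $J\cap H=\{i\in H:f_i>\gamma/2\}$. Both parts of Eq. (4) then give
$$\sum_{i\in J_g}(f_i)_+\le\sum_\gamma\gamma\,\big\{2\,|\{i\in H:f_i>\gamma/2\}|+\xi_\gamma\big\}\le8\sum_{i\in H}(f_i)_++\sum_\gamma\gamma\,\xi_\gamma.$$
Divide by $n$ and apply Eq. (5). ∎

**Thm. 1.** The bound $Z\le17$ is immediate. Let $\rho\triangleq(s-g)D=2\cdot\mathbf 1_{E_g}sD$. The second sample is independent of $g$, and $s-g$ equals $\pm2$ on $E_g$ and $0$ elsewhere. Symmetrization and Prop. 1(i) give
$$\mathbb E\|\widehat\rho-\rho\|_B\le\frac4n\,\mathbb E\,\mathrm{Rad}(x'\cap E_g)\le\frac{4\Lambda_n}n.$$

The function $\rho[f]-\nu_a[f]$ is affine in $a$. It is also linear in the vector $(\rho[f],f(x_1),\dots,f(x_n))$, which ranges over a bounded convex set. By the minimax theorem,
$$\min_{a\in[0,16]^n}\|\rho-\nu_a\|_B=\sup_{f\in F}\min_{a\in[0,16]^n}\{\rho[f]-\nu_a[f]\}=\sup_{f\in F}\big\{2D[\mathbf 1_{E_g}sf]-16P_n[(sf)_+]\big\}.$$
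By Prop. 1(ii), the right side has mean at most $2\Lambda_n/n$. The choice of $\widehat a$ and the triangle inequality give
$$\|\rho-\nu_{\widehat a}\|_B\le\min_a\|\rho-\nu_a\|_B+2\|\widehat\rho-\rho\|_B,$$
whose mean is at most $10\Lambda_n/n$.

Since $g(x_i)=y_i$, we have $Zg\widetilde D=gD+\nu_{\widehat a}$, and so $sD-Zg\widetilde D=\rho-\nu_{\widehat a}$. Given the labeled samples, the white-box learner receives a fixed $g\in S$ and $N$ i.i.d. points from a fixed countably supported $\widetilde D$. Taking expectations in Eq. (1), and then the infimum over white-box learners, proves Eq. (3). ∎

### A.3 Proofs for Sec. 4

**Lemma 2.** The case $m=0$ is trivial, so let $q=m/t>0$. We apply Lindeberg's replacement method to a soft maximum, as in Chatterjee (2005). Let
$$\Phi(z)\triangleq\ln\sum_{b\in B'}e^{\langle z,b\rangle}.$$
It lies between $\max_b\langle z,b\rangle$ and that maximum plus $h$.

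Fix $z$ and a coordinate $x$. Then $\Phi(z+ae_x)-\Phi(z)=\ln(\cosh a+\mu\sinh a)$, where $\mu\in[-1,1]$ is the mean of $b(x)$ under weights proportional to $e^{\langle z,b\rangle}$. With $v=1-\mu^2$ and a uniform sign $\sigma$,
$$\mathbb E\,\Phi(z+\sigma ae_x)-\Phi(z)=\tfrac12\ln(1+v\sinh^2a).$$
For $v,q\in[0,1]$,
$$\ln\big(1+v\sinh^2(\tfrac12\sqrt q)\big)\le q\ln(1+v\sinh^21)\le\ln\big(1+v\sinh^2(\tfrac32\sqrt q)\big).$$
For the first inequality, the left side is at most $vq\sinh^2\frac12\le0.28\,vq$. By concavity, the middle is at least $vq\ln(1+\sinh^21)\ge0.86\,vq$. The second inequality follows from $q\ln(1+y)\le\ln(1+qy)$ and $q\sinh^21\le\frac94q\le\sinh^2(\frac32\sqrt q)$.

Let $\zeta_x$ be independent Bernoulli$(q)$ variables, and let $\zeta\sigma$ be the coordinatewise product. Replacing one coordinate at a time gives
$$\mathbb E\,\Phi(\tfrac12\sqrt q\,\sigma)\le\mathbb E\,\Phi(\zeta\sigma)\le\mathbb E\,\Phi(\tfrac32\sqrt q\,\sigma).$$
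Hence, for $L\sim\mathrm{Bin}(t,q)$,
$$\tfrac12\sqrt q\,r(t)-h\le\mathbb E\,r(L)\le\tfrac32\sqrt q\,r(t)+h.$$

The function $r$ is nonnegative and nondecreasing. Subadditivity gives $r(j)\le\lceil j/m\rceil r(m)$, so $\mathbb E\,r(L)\le2r(m)$. A binomial variable with integer mean has that mean as a median (Kaas and Buhrman, 1980), so $\mathbb E\,r(L)\ge r(m)/2$. Both claims follow. ∎

**Prop. 2.** If $d=0$, then $\phi\equiv0$, so let $d\ge1$. Let $T^\circ$ be shattered by $S$, with $|T^\circ|\le k$. If $|T^\circ|<258$, then $\mathrm{Rad}(T^\circ)<258$ and the bound holds.

Otherwise write $T^\circ=T\cup\{z_0,z_1\}$ with $t=|T|=|T^\circ|-2\ge256$. Take $y$, $D_0$, and $B'$ from Lemma 4, and define $r$ as in Lemma 2 for the restriction of $B'$ to $T$. Then $\mathrm{Rad}(T^\circ)\le3r(t)+2$. Every subset of $T$ is shattered by $S$, so $B'$ has VC dimension at most $d$ on $T$. By Sauer's lemma, Lemma 2 applies with $h=d\ln(k+1)$.

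*The instance.* Set $m=\min\{N,\lfloor t/256\rfloor\}$ and $p=1/(2304N)$. Draw uniform signs $\sigma$ on $T$ and an independent uniform $m$-subset $A\subseteq T$. Let $s\in S$, chosen as a function of $\sigma$, equal $\sigma$ on $T$ and $y$ on $\{z_0,z_1\}$. Let
$$D=(1-mp)D_0+p\sum_{x\in A}\delta_x.$$
The excess risk of $b$ is half of $\sup_{b'}D[sb']-D[sb]$. Since $mp<1/2$, Lemma 4(i) shows that every member of $B'$ is better than every member of $B\setminus B'$. We may therefore assume that the learner outputs a member of $B'$.

On $B'$, the quantity $D[sb]$ is a constant plus $p\,G(b)$, where $G(b)\triangleq\sum_{x\in A}\sigma_xb(x)$. The best hypothesis has $\mathbb E\max_{b\in B'}G(b)=r(m)$.

*The learner's gain.* Let $U\subseteq A$ be the set of points of $T$ that appear among the $N$ draws. It is independent of $\sigma$, it is uniform given its size, and $\mathbb E|U|\le Nmp=m/48^2$.

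Given $\sigma$ and the sample, $A$ is uniform among the $m$-subsets that contain $U$. Each point of $T\setminus U$ thus lies in $A$ with probability $\theta=(m-|U|)/(t-|U|)\le m/t$. Hence
$$\mathbb E\,G(\widehat b)\le\mathbb E\max_{b\in B'}\Big\{\sum_{x\in U}\sigma_xb(x)+\theta\sum_{x\in T\setminus U}\sigma_xb(x)\Big\}\le\mathbb E\,r(|U|)+\frac mt\,r(t).$$
By Lemma 2 and Jensen's inequality, $\mathbb E\,r(|U|)\le\frac1{16}\sqrt{m/t}\,r(t)+2h$. Also $m/t\le\frac1{16}\sqrt{m/t}$.

*Conclusion.* Combining these with the lower bound on $r(m)$ in Lemma 2 gives
$$2W(N)\ge p\,\big\{\tfrac18\sqrt{m/t}\;r(t)-3h\big\}.$$
Since $t/m\le\max\{k/N,512\}\le512\,k/N$, rearranging proves the claim. ∎

**Thm. 2 and Cor. 2.1.** The lower bound is Lemma 1. For the upper bound, assume $K<\infty$ and set $N=\max\{M_0(\varepsilon/18),\lceil d/\varepsilon\rceil\}$. For $n\ge N$ and $\ell=\ln(2n+1)$, Thm. 1 and Prop. 2 with $k=2n$ give
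$$R(2n+N)\le17W(N)+C\ell^3\sqrt{\frac Nn}\Big\{W(N)+\frac{d\ell}N\Big\}\le\frac{17}{18}\varepsilon+C\ell^4\sqrt{\frac Nn}\;\varepsilon.$$
Take $n=\lceil C_1N\ln^8(2N+1)\rceil$. Then $\ell^4\sqrt{N/n}\le C(\ln C_1)^4/\sqrt{C_1}$, so the last term is at most $\varepsilon/18$ for a large absolute constant $C_1$. Since $N\le K$, the theorem follows. The corollary follows from the two bounds. ∎

**Thm. 3.** We split $D$ into a part on which $B$ is simple and a part on which the teacher is accurate. Sauer's lemma and the finite-class maximal inequality give $\phi(2m)\le2\sqrt{dm\ln(2m+1)}$. Hence some integer $m$ with $2\le m\le C(d+1)\eta^{-4}\ln^7((d+1)/\eta)$ has $\Lambda_m\le\eta^2m$.

Let $k=\lceil\eta^{-2}\rceil$ and $n=km$. Draw $n$ labeled points $x_1,\dots,x_n$, with empirical distribution $P_n$, and pick $g\in S$ consistent with them.

*The split.* For $u\in\mathcal X^m$, choose $Q(u)$ uniformly among the largest sets $Q\subseteq[m]$ with $\mathrm{Rad}(u_Q)\le\eta|Q|$. By maximality and subadditivity, every $I$ disjoint from $Q(u)$ has $|I|\le\mathrm{Rad}(u_I)/\eta$. Define
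$$\kappa(x;u_2,\dots,u_m)\triangleq\Pr\{1\in Q(x,u_2,\dots,u_m)\}.$$
Let $w(x)$ be its mean over i.i.d. $u_j\sim D$, and let $\widehat w(x)$ be its average over $k$ fresh independent tuples. Then $\mathbb E|\widehat w(x)-w(x)|\le\eta$ for every $x$.

*The teacher is accurate on $(1-\widehat w)D$.* By symmetry of $Q$,
$$D[(1-w)\mathbf 1_{E_g}]=\frac1m\,\mathbb E_{u,Q}\,|\{i\notin Q(u):u_i\in E_g\}|\le\frac{\mathbb E_u\,\mathrm{Rad}(u\cap E_g)}{\eta m}.$$
Prop. 1(i), applied to the first $m$ labeled points, bounds the mean of the right side by $\eta$. Thus $\mathbb E\,D[(1-\widehat w)\mathbf 1_{E_g}]\le2\eta$.

*The benchmark is simple on $\widehat wD$.* Partition $[n]$ uniformly at random into $k$ blocks of size $m$. Let $Q^*$ be the union of the sets $Q$ chosen in the blocks, so that $\mathrm{Rad}(x_{Q^*})\le\eta n$. With $\bar w_i\triangleq\Pr(i\in Q^*\mid x_1,\dots,x_n)$, Jensen's inequality gives
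$$\mathbb E_\sigma\sup_{f\in F}\sum_i\sigma_i\bar w_if(x_i)\le\eta n.$$
Given $x_i$, the variable $\bar w_i$ is a U-statistic of order $m-1$ in the other points, with mean $w(x_i)$ and kernel in $[0,1]$. Its variance is at most $(m-1)/(n-1)\le\eta^2$ (Hoeffding, 1948). Hence $\mathbb E|\bar w_i-\widehat w(x_i)|\le2\eta$. Symmetrization, conditional on $\widehat w$, now gives $\mathbb E\|\widehat ws(D-P_n)\|_B\le6\eta$.

*The surrogate.* Let $\pi$ be the distribution proportional to $\widehat wP_n$, or $P_n$ if that measure is zero. Set
$$\widetilde D=(1-\widehat w)D+D[\widehat w]\,\pi.$$
To sample from $\widetilde D$, draw $x\sim D$ and replace it by a draw from $\pi$ with probability $\widehat w(x)$. Since $g=s$ on the labeled points,
$$sD-g\widetilde D=(1-\widehat w)(s-g)D+\widehat ws(D-P_n)+(P_n[\widehat w]-D[\widehat w])\,s\pi.$$
The three terms have mean seminorms at most $4\eta$, $6\eta$, and $n^{-1/2}\le\eta$. Eq. (1) with $Z=1$ gives $R(N+2n)\le W(N)+11\eta$. Replace $\eta$ by $\eta/11$ and take $N=M_0(\varepsilon)$. ∎

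### A.4 Proofs for Sec. 5

**Thm. 4.** (i) Enumerate $\mathcal X$. The white-box learner finds the largest index in its sample. It outputs some $b$ that agrees with $s$ on all attainable points up to that index (cf. Ben-David et al., 2019). The excess risk is at most the mass of the points with a larger index. By exchangeability, this mass has mean at most $1/(N+1)$. Now apply Thm. 2.

(ii) Take $s$ and an inclusion-minimal set $T$ that violate Def. 3. Then $|T|\ge2$ and every $b$ errs somewhere on $T$. By minimality, for each $x\in T$ some $b$ errs on $T$ exactly at $x$.

Let $\alpha=1/(2|T|-2)$ and $\gamma=1/(4\sqrt N)$. Give two fixed points of $T$ the masses $(1+\gamma)\alpha$ and $(1-\gamma)\alpha$, in either order, and give every other point of $T$ mass $2\alpha$. An output has excess risk at least $2\gamma\alpha$ unless it errs on $T$ exactly at the lightest point.

The Kullback–Leibler divergence between the two orders is $2\gamma\alpha\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. By Pinsker's inequality, their $N$-fold products are within $1/2$ in total variation. Under one of the orders, the learner therefore fails with probability at least $1/4$. Thus $R(N)\ge W(N)\ge\alpha/(8\sqrt N)$.

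(iii) Let $\mathcal X$ be a disjoint union of blocks $\mathcal X_j$, $j\ge1$. The size $k_j$ of $\mathcal X_j$ is a positive multiple of $2^{j+2}$ with $k_j\ge4\psi(2^{-j-2})$. Let $S$ contain only the constant $1$, so that $d=0$ and $R=W$. Let $B$ contain the functions that equal $-1$ on exactly $2^{-j}k_j$ points of each block $\mathcal X_j$.

For the lower bound, let $D$ be uniform on a random half of $\mathcal X_j$. The best risk is zero. After $k_j/4$ draws, every point of the block lies in the support with conditional probability at least $1/3$. Hence $W(k_j/4)\ge\frac23\,2^{-j}$. For $\varepsilon\in[2^{-j-2},2^{-j-1})$, this gives $M(\varepsilon)>k_j/4\ge\psi(\varepsilon)$.

For learnability, fix $J$. In each block $j\le J$, put the label $-1$ on the points of smallest empirical mass. The excess risk from these blocks is at most the $\ell_1$ error of their empirical masses, whose mean is at most $(\sum_{j\le J}k_j/N)^{1/2}$.

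Split every later block into $2^{J+1}$ equal parts. Draw one uniform index, and in every later block put the labels $-1$ inside the part with that index. These blocks add expected risk at most $2^{-J-1}$. Letting $N\to\infty$ and then $J\to\infty$ gives $W(N)\to0$. ∎
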